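\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Almost Everywhere Terminal Conditions for L\'evy-Driven Hamilton--Jacobi--Bellman Equations: A Cubic Integral Test and the Exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the Hamilton--Jacobi--Bellman (HJB) equation of a control system driven by Teugels martingales is uniquely solvable with a terminal condition imposed only almost everywhere. The state is scalar and follows $dX=F(s,X_{s-},u_s)\,dL_s$, where $F$ lies between two positive constants and $L$ is a L\'evy process with an exponential moment and characteristic exponent $\psi$. Unless $|\psi(\xi)|\le\exp\{o((\log|\xi|)^{2/3})\}$, we construct a two-valued control that steers the state into a Lebesgue null set. When $L$ has transition densities, this yields nonzero bounded continuous viscosity solutions whose terminal values vanish outside a compact null set. The exponent $2/3$ is optimal. For self-decomposable $L$ with nonzero L\'evy measure $\nu$ we obtain an exact criterion: uniqueness holds for all such systems if and only if $L$ is the sum of its jumps and $\int_0^1\alpha(r)^3\,dr/r<\infty$, where $\alpha(r)=-r\frac{d}{dr}\log(1+\nu(|\zeta|>r))$.
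\end{abstract}

\section{Introduction}

Dynamic programming identifies the value function of a stochastic control problem as the unique viscosity solution of an HJB equation. For systems with jumps, the relevant theory was developed by Barles, Buckdahn and Pardoux \cite{BBP}, Pham \cite{Pham}, Barles and Imbert \cite{BI}, and Li and Peng \cite{LiPeng}. Recently, Lin, Meng and Tang \cite{LMT} treated the state equation
\[
dX_s=F(s,X_{s-},u_s)\,dL_s
\]
with a cost given by a backward stochastic differential equation (BSDE) driven by the Teugels martingales \cite{NS} of the L\'evy process $L$. Their terminal cost is Lipschitz, and their theorems take the same form for every $L$ with an exponential moment. Later work on jump equations has weakened the assumptions on the generator \cite{WZ,HSW}.

Here we ask how far the assumption on the terminal cost can be weakened. The indicator of a target set is discontinuous, and a solution can attain it only away from its discontinuities. It is then natural to impose the terminal condition almost everywhere. This cannot determine the solution if $F=0$. One may hope that it does when $F$ is bounded away from zero and $L$ has densities. The issue is whether some control can make the law of $X_T$ charge a null set.

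For Brownian noise this can happen, by examples of Fabes and Kenig \cite{FK}, Safonov \cite{Saf} and Martini \cite{Mar}. For jump noise, the density theorems of Fournier and Printems \cite{FP} and Debussche and Fournier \cite{DF} require H\"older continuous coefficients, so they do not apply to arbitrary controls. The closest positive result known to us is due to von Renesse, Yor and Zambotti \cite{RYZ}, who extended \cite{TVY}. They consider driftless subordinators whose L\'evy density is positive and equals $c/\zeta$ near zero up to an integrable function. For these, the path laws of $\int v\,dL$ and $L$ are locally equivalent whenever $v>0$ is predictable and $v$, $1/v$ are bounded. Thus the gamma process and Brownian motion behave in opposite ways. We locate the transition between them, for a scalar state and $0<a\le F\le b$, in three steps.

First, we give an obstruction that needs no regularity of the L\'evy measure. If the characteristic exponent satisfies
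\[
\limsup_{\xi\to\infty}\frac{\log|\psi(\xi)|}{(\log\xi)^{2/3}}>0,
\]
then, for any $0<a<b$, some $\{a,b\}$-valued control makes the law of $\int_0^Tu\,dL$ singular (Theorem~\ref{thm:sing}).

Second, for self-decomposable $L$ with jumps, we find the exact condition under which every control produces a density. It is the cubic integral test (C) of Section~2 (Theorems~\ref{thm:sing} and~\ref{thm:ac}). It shows that $2/3$ cannot be lowered. It also covers processes for which the path laws of $aL$ and $bL$ are mutually singular, so that the change of measure of \cite{RYZ} is unavailable (Example~\ref{ex}).

Third, we transfer both results to the HJB equation. Under (C), sub- and supersolutions of linear growth are ordered as soon as their terminal values are ordered almost everywhere (Theorem~\ref{thm:uniq}). If a self-decomposable process with jumps violates (C), uniqueness fails even for bounded continuous solutions and the zero generator (Theorem~\ref{thm:nonuniq}). In particular, adding more small jumps can destroy uniqueness.

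Our singular control is detected by a trigonometric sum of the kind used to separate Riesz products \cite{Pey}, where random phases are also a known device \cite{KS}. The square summability condition behind (C) is analogous to the square Dini condition of Fabes, Jerison and Kenig \cite{FJK} for elliptic measure. The positive result adapts the familiar method of differentiating a convex functional along a semigroup interpolation.

Section~2 fixes the setting. Section~3 constructs singular terminal laws, and Section~4 excludes them under (C). Section~5 treats viscosity solutions.

\section{Notations and Preliminaries}

We fix $T>0$ and $0<a<b$. The Lebesgue measure of $E\subset\R$ is $|E|$, and ``null'' refers to this measure. We write $\nabla_\zeta h(y)=h(y+\zeta)-h(y)$. The letter $C$ denotes constants whose values may change.

\subsection{The L\'evy process and the integral test}

Let $L$ be a real L\'evy process with augmented filtration $(\mathcal F_s)$ and $\E e^{\ii\xi L_s}=e^{s\psi(\xi)}$, where
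\[
\psi(\xi)=\ii m_1\xi-\tfrac12\sigma^2\xi^2+\int_\R(e^{\ii\xi\zeta}-1-\ii\xi\zeta)\,\nu(d\zeta).
\]
As in \cite{LMT}, we assume throughout that $\int_{|\zeta|>1}e^{c|\zeta|}\nu(d\zeta)<\infty$ for some $c>0$. Put
\[
\Psi(\lambda)=\max_{|\xi|\le\lambda}|\psi(\xi)|,\qquad N(r)=1+\nu(|\zeta|>r).
\]
For $|\zeta|>r$, the mean of $1-\cos\xi\zeta$ over $\xi\in[0,2/r]$ is at least $1/2$. Hence
\begin{equation}\label{eq:NPsi}
N(r)\le1+2\Psi(2/r).
\end{equation}
We say that $L$ is \emph{the sum of its jumps} if $\sigma=0$, $\int|\zeta|\,\nu(d\zeta)<\infty$ and $m_1=\int\zeta\,\nu(d\zeta)$.

In this paper, $L$ is called \emph{self-decomposable} if $\nu(d\zeta)=k(\zeta)|\zeta|^{-1}d\zeta$ is nonzero, with $k$ nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Examples are the gamma, variance gamma, tempered stable, normal inverse Gaussian and Meixner processes. For such $L$, each $L_s$ with $s>0$ has a density $g_s$ \cite[Theorem 27.7]{Sato}. Set
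\[
\kappa(r)=k(r)+k(-r),\qquad \alpha(r)=\frac{\kappa(r)}{N(r)},
\]
so that $\alpha=-rN'/N$ almost everywhere. The image $\nu_c$ of $\nu$ under $\zeta\mapsto c\zeta$ has density $k(\zeta/c)/|\zeta|$. Thus for $0<c<c'$ the measure $\nu_{c'}-\nu_c$ is nonnegative, and
\begin{equation}\label{eq:dil}
\kappa(r/c)\log(c'/c)\le(\nu_{c'}-\nu_c)(|\zeta|>r)\le\kappa(r/c')\log(c'/c).
\end{equation}
Our criterion is
\begin{equation}\tag{C}
L\text{ is the sum of its jumps,}\qquad\text{and}\qquad I:=\int_0^\infty\alpha(r)^3\,\frac{dr}r<\infty .
\end{equation}
The integral always converges at infinity, since $\kappa$ is bounded there and $\int_1^\infty\kappa\,dr/r<\infty$.

\begin{lem}\label{lem:test}
Let $L$ be self-decomposable, and define $r_j$ by $N(r_j)=2^j$ for $j\ge1$. Then $I<\infty$ if and only if $\sum_j(2^{-j}\kappa(r_j))^2<\infty$. In that case $\alpha$ is bounded, $r_{j+1}/r_j\to0$, and
\begin{equation}\label{eq:slow}
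N(\lambda r)\ge N(r)\exp\{-I^{1/3}(\log\lambda)^{2/3}\},\qquad r>0,\ \lambda\ge1.
\end{equation}
\end{lem}

\begin{proof}
The measure $\alpha\,dr/r$ gives mass $\log2$ to $[r_{j+1},r_j]$, and on this interval $2^{-j-1}\kappa(r_j)\le\alpha\le2^{-j}\kappa(r_{j+1})$. This proves the equivalence. H\"older's inequality gives
\[
\log\frac{N(r)}{N(\lambda r)}=\int_r^{\lambda r}\alpha\,\frac{ds}s\le\Big(\int_r^{\lambda r}\alpha^3\,\frac{ds}s\Big)^{1/3}(\log\lambda)^{2/3}.
\]
This yields \eqref{eq:slow} and $r_{j+1}/r_j\to0$. Finally, $\kappa(r)\log2\le N(r/2)\le CN(r)$.
\end{proof}

\subsection{The control problem and the HJB equation}

Let $q_0,q_1,\dots$ be the orthonormal polynomials of $\zeta^2\nu(d\zeta)+\sigma^2\delta_0(d\zeta)$. Put $p_k(\zeta)=\zeta q_{k-1}(\zeta)$, and let $H^{(k)}$ be the corresponding Teugels martingales, whose jumps are $p_k(\Delta L_s)$. A control on $[t,T]$ takes values in a compact set $U$ and is predictable for the filtration of the increments of $L$ after $t$. Consider
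\[
\begin{cases}
dX_s=F(s,X_{s-},u_s)\,dL_s,& X_t=x\in\R,\\
dY_s=-f(s,X_{s-},Y_s,Z_s,u_s)\,ds+\sum_kZ^{(k)}_s\,dH^{(k)}_s,& Y_T=\phi(X_T).
\end{cases}
\]
For a Borel function $\phi$ of linear growth, the value function is $W^\phi(t,x)=\inf_uY_t^{t,x;u}$. We use the hypotheses of \cite{LMT} on deterministic coefficients $F$ and $f$, and add nondegeneracy.

\begin{ass}\label{ass}
The functions $F$ and $f$ are continuous, and are Lipschitz in $(x,y,z)\in\R\times\R\times\ell^2$ uniformly in $(s,u)$. Moreover $a\le F\le b$, and
\[
f(s,x,y,z,u)=f^1(s,x,y,u)+\sum_k\gamma^{(k)}(s,u)z^{(k)},\qquad
\gamma(s,u,\cdot):=\sum_k\gamma^{(k)}(s,u)p_k>-1\quad\nu\text{-a.e.}
\]
\end{ass}

The HJB equation is
\begin{equation}\label{eq:HJB}
\partial_tw+\HH[w]=0\quad\text{on }[0,T)\times\R,\qquad
\HH[v]=\inf_{u\in U}\big\{\mathcal L^uv+f\big(t,x,v,(\mathcal L^{u,(k)}v)_{k\ge1},u\big)\big\}.
\end{equation}
Here, with $F=F(t,x,u)$ and $v^1(\zeta)=\nabla_{F\zeta}v-F\zeta\,\partial_xv$,
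\[
\mathcal L^uv=m_1F\partial_xv+\tfrac12\sigma^2F^2\partial_x^2v+\int v^1d\nu,\qquad
\mathcal L^{u,(k)}v=\frac{\delta_{k1}}{q_0}F\partial_xv+\int v^1p_k\,d\nu .
\]

\begin{defn}\label{def}
Let $w\in C([0,T)\times\R)$ satisfy $|w(t,x)|\le C(1+|x|)$. It is a \emph{viscosity subsolution} if $\partial_t\varphi+\HH[\varphi]\ge0$ at $(t,x)$ whenever $\varphi\in C^{1,2}$ has at most quadratic growth, $\varphi(t,x)=w(t,x)$, and $\varphi\ge w$ on $J\times\R$ for a neighbourhood $J$ of $t$ in $[0,T)$. Supersolutions are defined by reversing both inequalities. A solution is both a subsolution and a supersolution.
\end{defn}

The definition contains no terminal condition. Contact is global in space because $\varphi$ enters the nonlocal terms. We use three known facts under Assumption~\ref{ass}.

\begin{itemize}
\item[(F1)] For Lipschitz $\phi$, the function $W^\phi$ is continuous on $[0,T]\times\R$, is Lipschitz in $x$ uniformly in $t$, and is a viscosity solution \cite[Lemmas 3.3, 3.5 and Theorem 4.1]{LMT}. For $f=0$ this is classical \cite{Pham}.
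\item[(F2)] The map $\phi\mapsto W^\phi$ is nondecreasing, and
\[
|W^\phi-W^{\tilde\phi}|(t,x)\le C\sup_u\|(\phi-\tilde\phi)(X_T^{t,x;u})\|_{L^2(\PP)}.
\]
These are the comparison theorem and the $L^2$ estimate for two BSDEs with the same generator \cite[Lemmas 2.3 and 2.5]{LMT}.
\item[(F3)] A locally uniform limit on $[0,T)\times\R$ of solutions with a common linear growth bound is a solution. This is the usual stability argument (cf.\ \cite{BI}), in which the contact at $(t_0,x_0)$ is made strict with the term $\varepsilon(|t-t_0|^2+|x-x_0|^2)$.
\end{itemize}
These facts are needed only in Section~5. We do not use the uniqueness theorem of \cite{LMT}.

\section{Controls with Singular Terminal Laws}

In this section $X^x_s=x+\int_t^su\,dL$, with $u$ taking values in $\{a,b\}$. By a \emph{rule} we mean a control that changes only along a deterministic sequence of times increasing to $T$, each new value being a Borel function of the current state.

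\begin{thm}\label{thm:sing}
Suppose that either
\begin{equation}\label{eq:growth}
\limsup_{\lambda\to\infty}\frac{\log\Psi(\lambda)}{(\log\lambda)^{2/3}}>0,
\end{equation}
or $L$ is self-decomposable and {\rm(C)} fails. Then for every $t<T$ there are a rule on $[t,T]$ and a Borel null set $E_t$ such that $X_T^0\in E_t$ almost surely.

If $L_s$ has a density for every $s>0$, then moreover $X^x_T\in E_t$ almost surely for every $x$. In that case, for every compact $B\subset\R$ and $\varepsilon>0$ there is a compact $K\subset E_t$ with $\inf_{x\in B}\PP(X^x_T\in K)\ge1-\varepsilon$.
\end{thm}

Under either hypothesis $\Psi$ is unbounded; in the second case this follows from \eqref{eq:NPsi}. Put $\rho=a/b$ and define
\[
\Delta(\lambda)=\max_{|\xi|\le\lambda}|\psi(\xi)-\psi(\rho\xi)|,\qquad
\lambda_j=\min\{\lambda:\Psi(\lambda)=2^j\},\qquad \omega_j=2^{-j}\Delta(\lambda_j).
\]
The number $\omega_j$ measures how much the choice between $a$ and $b$ can change a Fourier coefficient of the state in time $2^{-j}$.

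\begin{lem}\label{lem:steer}
If $\Psi$ is unbounded and $\sum_j\omega_j^2=\infty$, then the conclusions of Theorem~\ref{thm:sing} hold.
\end{lem}

\begin{proof}
\emph{Step 1: a rule with random phases.}
Choose a progression $j_n=j_0+4n$, $n\ge1$, such that $c_n:=\omega_{j_n}$ satisfies $\sum c_n^2=\infty$. Put $\tau_n=2^{-j_n-1}$ and $t_n=T-\tau_n$, and take $j_0$ so large that $t_1>t$. By the definition of $\Delta$, there are frequencies $\xi_n$ with
\begin{equation}\label{eq:freq}
\tau_n|\psi(v\xi_n)|\le\tfrac12\quad(v=a,b),\qquad \tau_n|\psi(b\xi_n)-\psi(a\xi_n)|=\tfrac12c_n .
\end{equation}
Set $z_n(v)=e^{\tau_n\psi(v\xi_n)}$. Since $\re e^w\ge1/2$ on the disc $|w|\le1/2$, we have $|z_n(a)-z_n(b)|\ge c_n/4$.

Let $\theta=(\theta_n)$ be independent uniform variables on $[0,2\pi]$, independent of $L$. Start from any deterministic value of $X_{t_1}$. On $(t_n,t_{n+1}]$ use the value $v_n\in\{a,b\}$ that maximizes
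\[
\re\big(e^{\ii(\xi_nX_{t_n}+\theta_n)}z_n(v)\big),
\]
taking $a$ in case of a tie. Define
\[
\eta_n=\cos(\xi_nX_T+\theta_n),\qquad \G_n=\mathcal F_{t_n}\vee\sigma(\theta_1,\dots,\theta_{n-1}).
\]
Then $X_{t_n}$ is $\G_n$-measurable and $\theta_n$ is independent of $\G_n$.

\medskip\noindent
\emph{Step 2: each $\eta_n$ is biased.}
Given $\theta$, the process $e^{\ii\xi X_s}-\int_{t_1}^s\psi(u_r\xi)e^{\ii\xi X_r}dr$ is a martingale. Hence the drift of $\exp\{(T-s)\psi(v_n\xi_n)+\ii\xi_nX_s\}$ on $[t_n,T]$ has modulus at most $|\psi(u_s\xi_n)-\psi(v_n\xi_n)|$. This vanishes up to time $t_{n+1}$. Since $\tau_{n+1}=\tau_n/16$, \eqref{eq:freq} gives
\[
\big|\E[e^{\ii\xi_nX_T}\mid\mathcal F_{t_n},\theta]-z_n(v_n)e^{\ii\xi_nX_{t_n}}\big|\le c_n/32 .
\]
For a uniform angle $\Theta$ and $z,z'\in\mathbb C$, we have $\E\max\{\re(e^{\ii\Theta}z),\re(e^{\ii\Theta}z')\}=|z-z'|/\pi$. Averaging over $\theta_n$, we obtain
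\begin{equation}\label{eq:bias}
\E[\eta_n\mid\G_n]\ge\Big(\frac1{4\pi}-\frac1{32}\Big)c_n\ge\frac{c_n}{25}.
\end{equation}

\noindent
\emph{Step 3: fluctuations.}
For $l>n$, the variable $\cos(\xi_nX_{t_l}+\theta_n)$ is $\G_l$-measurable. Its squared $L^2$ distance from $\eta_n$ is at most
\[
\E\big|e^{\ii\xi_n(X_T-X_{t_l})}-1\big|^2=2\re\big(1-\E e^{\ii\xi_n(X_T-X_{t_l})}\big)\le2\tau_l\max_{v=a,b}|\psi(v\xi_n)|\le16^{\,n-l}.
\]
Therefore $d_{n,p}=\E[\eta_n\mid\G_{n+p+1}]-\E[\eta_n\mid\G_{n+p}]$ satisfies $\|d_{n,p}\|_2\le4^{-p}$ for $p\ge1$. The same bound holds for $p=0$, because $|\eta_n|\le1$. Also $\eta_n-\E[\eta_n\mid\G_n]=\sum_{p\ge0}d_{n,p}$ in $L^2$. For fixed $p$, the variables $d_{n,p}$ are orthogonal. With $S_m=\sum_{n\le m}c_n^2$, it follows that
\begin{equation}\label{eq:fluct}
\Big\|\sum_{n\le m}c_n\big(\eta_n-\E[\eta_n\mid\G_n]\big)\Big\|_2\le\tfrac43S_m^{1/2}.
\end{equation}

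\noindent
\emph{Step 4: fixing the phases.}
Choose $m_i$ with $S_{m_i}\ge2^i$, and set
\[
A_i(y)=\frac1{S_{m_i}}\sum_{n\le m_i}c_n\cos(\xi_ny+\theta_n),\qquad E(\theta)=\{y:\liminf_iA_i(y)>0\}.
\]
By \eqref{eq:bias}, \eqref{eq:fluct} and the Borel--Cantelli lemma, $X_T\in E(\theta)$ almost surely. For fixed $y$, on the other hand, the summands of $A_i(y)$ are independent and centred. So $\E A_i(y)^2\le2^{-i}$, and $y\notin E(\theta)$ almost surely.

Use the control $a$ on $(t,t_1]$. Let $\mu$ be the sum of the law of $aL_{t_1-t}$ and a standard Gaussian law. By Fubini's theorem, we can fix $\theta$ such that $E_t:=E(\theta)$ is null and $X_T\in E_t$ almost surely for $\mu$-almost every value of $X_{t_1}$. This proves the first assertion.

If $L_{t_1-t}$ has a density, then the law of $X^x_{t_1}$ is absolutely continuous for every $x$, so $X^x_T\in E_t$ almost surely. This law is also continuous in $x$ for the total variation norm, and hence so is the law of $X^x_T$. A finite net in $B$ and inner regularity give the set $K$.
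\end{proof}

\begin{lem}\label{lem:conv}
Suppose that $\Psi$ is unbounded and $\sum_j\omega_j^2<\infty$. Then $\log\Psi(\lambda)=o((\log\lambda)^{2/3})$. If $L$ is also self-decomposable, then {\rm(C)} holds.
\end{lem}

\begin{proof}
The triangle inequality gives
\begin{equation}\label{eq:step}
\Psi(\lambda)-\Psi(\rho\lambda)\le\Delta(\lambda).
\end{equation}
Let $\ell_j=\lceil\log(\lambda_j/\lambda_{j-1})/\log(1/\rho)\rceil$. Applying \eqref{eq:step} $\ell_j$ times, starting from $\lambda_j$, we get $2^{j-1}\le\ell_j\Delta(\lambda_j)$, that is, $2\omega_j\ell_j\ge1$. In particular $\ell_j\to\infty$, so $\sum_{j\le n}\ell_j\le C\log\lambda_n$ for large $n$. By H\"older's inequality,
\[
\frac n2\le\sum_{n/2<j\le n}(2\omega_j\ell_j)^{2/3}\le\Big(4\sum_{j>n/2}\omega_j^2\Big)^{1/3}(C\log\lambda_n)^{2/3}.
\]
Since $\Psi\le2^{n+1}$ on $[\lambda_n,\lambda_{n+1}]$, the first assertion follows.

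This bound forces $\sigma=0$. By \eqref{eq:NPsi}, it also forces $\int|\zeta|\,\nu(d\zeta)<\infty$. Then $\psi(\xi)/\xi\to\ii(m_1-\int\zeta\,d\nu)$ as $\xi\to\infty$, and the limit must vanish. So $L$ is the sum of its jumps. Moreover, $\Delta\le2\omega_j\Psi$ on $[\lambda_{j-1},\lambda_j]$. Thus $\Delta=o(\Psi)$, and by \eqref{eq:step} the monotone function $\Psi$ is slowly varying.

Now let $L$ be self-decomposable. Then
\[
\re\big(\psi(\rho\xi)-\psi(\xi)\big)=\int(1-\cos\xi\zeta)\,(\nu-\nu_\rho)(d\zeta).
\]
Averaging over $\xi\in[0,2/(\rho r)]$ and using \eqref{eq:dil}, we obtain
\begin{equation}\label{eq:kD}
\kappa(r)\le C\Delta\big(2/(\rho r)\big).
\end{equation}
In particular $\kappa(r)=o(\Psi(1/r))$ as $r\to0$. Since $L$ is the sum of its jumps,
\begin{equation}\label{eq:PsiN}
\Psi(1/r)\le\int\min(2,|\zeta|/r)\,\nu(d\zeta)\le2N(r)+\frac1r\int_0^r\kappa(s)\,ds .
\end{equation}
The last term is $o(\Psi(1/r))$ by Karamata's theorem. Slow variation now gives $\Psi(2/(\rho r))\le3N(r)$ for small $r$. Hence $2/(\rho r_j)\le\lambda_{j+2}$ for large $j$, and \eqref{eq:kD} yields $2^{-j}\kappa(r_j)\le C\omega_{j+2}$. By Lemma~\ref{lem:test}, $I<\infty$.
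\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
By Lemma~\ref{lem:conv}, either hypothesis implies $\sum\omega_j^2=\infty$. Apply Lemma~\ref{lem:steer}.
\end{proof}

\section{Absolute Continuity under Every Control}

Throughout this section $L$ is self-decomposable and satisfies (C).

\begin{thm}\label{thm:ac}
Let $L$ be self-decomposable and satisfy {\rm(C)}. For all $\delta\in(0,T]$ and $\varepsilon>0$ there is $R<\infty$ such that
\[
\PP\Big(x+\int_t^Tv_s\,dL_s\in E\Big)\le R|E|+\varepsilon
\]
for all $t\le T-\delta$, all $x\in\R$, all Borel sets $E$ and all predictable $v$ with values in $[a,b]$. In particular, all these integrals have densities.
\end{thm}

Condition (C) is unchanged when $L$ is replaced by $aL$, so we assume $a=1$. Put $\Lambda=\nu_b-\nu$. Then $0\le\nu_c-\nu\le\Lambda$ for $c\in[1,b]$. For $0<\tau\le1$, define
\[
d(\tau,\zeta)=\big\|\sqrt{g_\tau(\cdot-\zeta)}-\sqrt{g_\tau}\big\|_{L^2(\R)},\qquad
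B(\tau)=\int d(\tau,\zeta)\big(N(|\zeta|)^{-1/2}+\tau^{1/2}\big)\Lambda(d\zeta).
\]

\begin{lem}\label{lem:B}
We have $\int_0^1B(\tau)^2d\tau<\infty$.
\end{lem}

\begin{proof}
Fix $r>0$ and write $n=N(r)-1$. If $n>0$, the density of a single jump of modulus greater than $r$ has total variation at most $2\kappa(r)/(rn)$, by the monotonicity of $k$. The probability that such a jump occurs before time $\tau\le1$ is at most $\min(1,n)\le2n/N(r)$. Conditioning on the number of these jumps, we get
\[
d(\tau,\zeta)^2\le\|g_\tau(\cdot-\zeta)-g_\tau\|_{L^1}\le2e^{-\tau(N(r)-1)}+4\alpha(r)\frac{|\zeta|}r .
\]
This is trivially true when $n=0$ as well.

If $y:=\tau N(|\zeta|)\ge1$, take $r=y^5|\zeta|$. By \eqref{eq:slow}, $\tau N(r)\ge y\exp\{-C(\log y)^{2/3}\}$. Since $\alpha$ is bounded and $d^2\le2$, we conclude that
\[
d(\tau,\zeta)^2\le C\big(1+\tau N(|\zeta|)\big)^{-5}\qquad\text{for all }\zeta\ne0 .
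\]
Put $e_j=2^{-j}\Lambda\{\zeta:2^j\le N(|\zeta|)<2^{j+1}\}$ for $j\ge0$. Then $B(\tau)\le C\sum_je_j2^{j/2}(1+\tau2^j)^{-2}$. Hence
\[
\int_0^1B(\tau)^2d\tau\le C\sum_{i,j}e_ie_j2^{-|i-j|/2}\le C\sum_je_j^2 .
\]
By \eqref{eq:dil}, $e_j\le C2^{-j}\kappa(r_{j+1}/b)$. For large $j$ this is at most $C2^{-j}\kappa(r_{j+2})$, because $r_{j+2}/r_{j+1}\to0$. Lemma~\ref{lem:test} shows that $\sum e_j^2<\infty$.
\end{proof}

For $R>0$ we use the convex function
\[
\Phi(z)=z-R\log(1+z/R),\qquad \Phi'(z)=\frac z{z+R},\qquad z\ge0.
\]
It satisfies
\begin{equation}\label{eq:Phi}
0\le\Phi(z)\le z\le R+2\Phi(z),\qquad z\,|\Phi'(z')-\Phi'(z)|\le|z'-z| .
\end{equation}
The last inequality fails for $z\log z$, which is why we do not use the usual entropy.

\begin{lem}\label{lem:ineq}
Let $\eta$ be a real random variable and $0<\tau\le1$. Set $q(y)=\E g_\tau(y-\eta)$, $h=\Phi'(q)$, and
\[
D(\zeta)^2=\int q\,(\nabla_\zeta h)^2dy,\qquad \mathcal E=\int D^2d\nu,\qquad
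G(x,\zeta)=\int g_\tau(y-x)\nabla_\zeta h(y)\,dy .
\]
If $\mathcal E<\infty$, then for every $\zeta\ne0$,
\begin{align}
\int q\,\nabla_\zeta h\,dy&\le-\tfrac12D(\zeta)^2,\label{eq:diss}\\
\E\big[G(\eta,\zeta)^+\big]&\le2d(\tau,\zeta)\big(N(|\zeta|)^{-1/2}+\tau^{1/2}\big)\sqrt{1+4\mathcal E}.\label{eq:prod}
\end{align}
\end{lem}

\begin{proof}
\emph{Step 1: proof of \eqref{eq:diss}.}
By \eqref{eq:Phi}, for $z,z'\ge0$,
\[
\Phi(z)-\Phi(z')+(z'-z)\Phi'(z')=\int_z^{z'}(s-z)\Phi''(s)\,ds\ge\tfrac12z\big(\Phi'(z')-\Phi'(z)\big)^2 .
\]
Take $z=q(y)$ and $z'=q(y+\zeta)$, and integrate in $y$. By translation invariance, the left side integrates to $-\int q\nabla_\zeta h\,dy$.

\medskip\noindent
\emph{Step 2: a bound for a single increment.}
Let $D_+(\zeta)^2=\int q\,((\nabla_\zeta h)^+)^2dy$, so that $D_+\le1$. For every $\chi\in\R$,
\[
\nabla_\zeta h(y)=\nabla_{\zeta+\chi}h(y)-\nabla_\chi h(y+\zeta).
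\]
Where $\nabla_\zeta h(y)>0$, we have $q(y)\le q(y+\zeta)$. Hence
\[
D_+(\zeta)^2\le2D(\zeta+\chi)^2+2D(\chi)^2 .
\]
Integrate this in $\chi$ against the smaller of the values of the L\'evy density at $\chi$ and at $\zeta+\chi$. That density is monotone on each half-line, so the integral of this minimum over the set where $\chi$ and $\zeta+\chi$ have the same sign equals $N(|\zeta|)-1$. Thus $(N(|\zeta|)-1)D_+(\zeta)^2\le4\mathcal E$, and
\begin{equation}\label{eq:Dplus}
D_+(\zeta)^2\le(1+4\mathcal E)/N(|\zeta|).
\end{equation}

\noindent
\emph{Step 3: proof of \eqref{eq:prod}.}
Fix $x$. Write $g=g_\tau(\cdot-x)$, $\tilde g=g(\cdot-\zeta)$, $c=\int gh$ and $V(x)=\int g(h-c)^2$. Then $G(x,\zeta)=\int(\tilde g-g)(h-c)$. Considering separately the cases where both factors are positive and where both are negative, we find
\[
(\tilde g-g)(h-c)\le2\big|\sqrt{\tilde g}-\sqrt g\big|\Big(\sqrt{\tilde g}\,(h-c)^++\sqrt g\,(h-c)^-\Big).
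\]
Also $(h(y+\zeta)-c)^+\le(\nabla_\zeta h(y))^++|h(y)-c|$. The Cauchy--Schwarz inequality gives
\[
G(x,\zeta)^+\le2d(\tau,\zeta)\Big[\Big(\int g\,((\nabla_\zeta h)^+)^2\Big)^{1/2}+2V(x)^{1/2}\Big].
\]
The Poincar\'e inequality for Poisson functionals \cite[Theorem 18.7]{LP}, applied to $h(x+L_\tau)$, states that
\[
V(x)\le\tau\int\!\!\int g\,(\nabla_\chi h)^2\,dy\,\nu(d\chi).
\]
Hence $\E V(\eta)\le\tau\mathcal E$. Put $x=\eta$ and take expectations. Jensen's inequality gives
\[
\E[G(\eta,\zeta)^+]\le2d(\tau,\zeta)\big(D_+(\zeta)+2\sqrt{\tau\mathcal E}\big),
\]
and \eqref{eq:Dplus} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ac}]
Let $X_s=x+\int_t^sv\,dL$. Let $\Gamma$ be a standard normal variable independent of $L$, let $\vartheta>0$, and let $\hat g_\tau$ be the density of $L_\tau+\vartheta\Gamma$. Fix $0<\tau_0\le\min(1,\delta/2)$. For $s\in[T-2\tau_0,T]$, put
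\[
\tau=\tfrac12(T-s),\qquad q_s(y)=\E\,\hat g_\tau(y-X_s).
\]
We thus smooth the law of $X_s$ with only half of the noise that is still to come. The other half will absorb the effect of the control.

It\^o's formula and the forward equation for $\hat g_\tau$ show that $s\mapsto q_s(y)$ is absolutely continuous, with
\[
\partial_sq_s(y)=\E\int\big[\hat g_\tau(y-X_s-\zeta)-\hat g_\tau(y-X_s)\big]\big(\nu_{v_s}-\tfrac12\nu\big)(d\zeta).
\]
The bracket has $L^1(dy)$ norm at most $|\zeta|/\vartheta$. So Fubini's theorem and the chain rule apply to $\int\Phi(q_s)\,dy$.

For $s<T$, use Lemma~\ref{lem:ineq} with $\eta=X_s+\vartheta\Gamma$. Then $q=q_s$, and $\mathcal E<\infty$ because $h$ is Lipschitz. Writing $\nu_{v_s}-\frac12\nu=\frac12\nu+(\nu_{v_s}-\nu)$, we obtain, for almost every $s$,
\begin{align*}
\frac d{ds}\int\Phi(q_s)\,dy
&=\frac12\int\!\!\int q\,\nabla_\zeta h\,dy\,\nu(d\zeta)+\E\int G(\eta,\zeta)\,(\nu_{v_s}-\nu)(d\zeta)\\
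&\le-\frac14\mathcal E+\int\E\big[G(\eta,\zeta)^+\big]\,\Lambda(d\zeta)\\
&\le-\frac14\mathcal E+2B(\tau)\sqrt{1+4\mathcal E}\ \le\ \frac1{16}+16B(\tau)^2 .
\end{align*}
At the initial time $q_s$ is a mixture of translates of $g_{\tau_0}$. By Jensen's inequality, it follows that
\[
\int\Phi(q_T)\,dy\le\int\Phi(g_{\tau_0})\,dy+\frac{\tau_0}8+32\int_0^{\tau_0}B(\tau)^2d\tau .
\]
By Lemma~\ref{lem:B}, we can choose $\tau_0$ so that the last two terms add up to at most $\varepsilon/4$. By dominated convergence, we can then choose $R$ so that the first term is at most $\varepsilon/4$. These choices do not depend on $t$, $x$, $v$ or $\vartheta$. Now \eqref{eq:Phi} gives
\[
\PP(X_T+\vartheta\Gamma\in E)=\int_Eq_T\,dy\le R|E|+\varepsilon .
\]
Letting $\vartheta\to0$ proves the theorem for open $E$. Outer regularity extends it to Borel sets.
\end{proof}

\section{Uniqueness and Nonuniqueness of Viscosity Solutions}

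For a function $w$ on $[0,T)\times\R$, let $\overline w(x)$ and $\underline w(x)$ be the upper and lower limits of $w(t,y)$ as $(t,y)\to(T,x)$. When they agree, their common value is the \emph{terminal value} of $w$ at $x$.

\begin{thm}\label{thm:uniq}
Let $L$ be self-decomposable and satisfy {\rm(C)}, and let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] For every Borel $\phi$ of linear growth, $W^\phi$ is a continuous viscosity solution on $[0,T)\times\R$. On this set it is unchanged when $\phi$ is modified on a null set. Its terminal value is $\phi(x)$ at every continuity point $x$ of $\phi$.
\item[(ii)] If $w_1$ is a subsolution, $w_2$ is a supersolution, and $\overline{w_1}\le\underline{w_2}$ almost everywhere, then $w_1\le w_2$.
\end{itemize}
In particular, if $\phi$ is continuous almost everywhere, then $W^\phi$ is the only viscosity solution whose terminal value is $\phi$ almost everywhere.
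\end{thm}

\begin{lem}\label{lem:comp}
Under the assumptions of Theorem~\ref{thm:uniq}, let $\phi$ be Lipschitz. A subsolution $w$ with $\overline w\le\phi$ everywhere satisfies $w\le W^\phi$. A supersolution $w$ with $\underline w\ge\phi$ everywhere satisfies $w\ge W^\phi$.
\end{lem}

\begin{proof}
Since $L$ is the sum of its jumps, $\int\zeta p_k\,d\nu=\delta_{k1}/q_0$, and the derivatives in $\HH$ cancel:
\[
\HH[v](t,x)=\inf_{u\in U}\Big\{\int\nabla_{F(t,x,u)\zeta}\,v(t,x)\,\big(1+\gamma(t,u,\zeta)\big)\nu(d\zeta)+f^1(t,x,v(t,x),u)\Big\}.
\]
This formula makes sense whenever $v$ is Lipschitz in $x$. Let $\|\cdot\|_*$ be the sum of the $L^1(\nu)$ and $L^2(\nu)$ norms in the variable $\zeta$. The functions $\gamma(t,u,\cdot)$ are bounded in $L^2(\nu)$, so
\begin{equation}\label{eq:HLip}
\big|\HH[v+e]-\HH[v]\big|(t,x)\le C|e(t,x)|+C\sup_{a\le c\le b}\|\nabla_{c\zeta}\,e(t,x)\|_* .
\end{equation}
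Let $W=W^\phi$. By (F1), dominated convergence and the continuity of $F$ and $f$, the function $\HH[W]$ is continuous. It is also uniformly continuous in $x$, uniformly in $t$. Indeed, the increments of $W$ that occur at $x$ and at $x'$ differ by at most $C\min\{|\zeta|,|x-x'|(1+|\zeta|)\}$.

\medskip\noindent
\emph{Step 1: $W$ solves the equation pointwise.}
Let $\varphi$ touch $W$ from above at $(t,x)$. Choose smooth $V_j$ with $W\le V_j\le W+1/j$. Choose smooth cutoffs $0\le\beta_j\le1$ that equal $1$ near $x$ and vanish outside $[x-1/j,x+1/j]$. The test functions $\varphi_j=\beta_j\varphi+(1-\beta_j)V_j$ touch $W$ from above at $(t,x)$, and
\[
0\le(\varphi_j-W)(t,y)\le C\min\{|y-x|,1/j\}.
\]
By \eqref{eq:HLip}, letting $j\to\infty$ gives $\partial_t\varphi+\HH[W]\ge0$ at $(t,x)$.

Now suppose that $W(\cdot,x_0)-\ell$ has a strict local maximum at $t_0\in(0,T)$, where $\ell\in C^1$. On a small time strip, $W(t,x)-\ell(t)-m(x-x_0)^2$ has maximum points that tend to $(t_0,x_0)$ as $m\to\infty$. Therefore $\ell'(t_0)+\HH[W](t_0,x_0)\ge0$. The reverse inequality holds at minima by the same argument. So $W(t,x_0)+\int_0^t\HH[W](s,x_0)\,ds$ has derivative zero in the viscosity sense, and is constant. Thus $\partial_tW=-\HH[W]$ everywhere.

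\medskip\noindent
\emph{Step 2: comparison.}
Let $\varepsilon>0$. Mollify $W$ in $x$ at a small scale. By Step~1, \eqref{eq:HLip} and the uniform continuity of $\HH[W]$, this gives $V\in C^{1,2}$ with
\[
|V-W|\le\varepsilon,\qquad|\partial_tV+\HH[V]|\le\varepsilon .
\]
Put $\Theta(t,x)=e^{\lambda(T-t)}(1+x^2)$. By \eqref{eq:HLip}, $|\HH[V+M\Theta]-\HH[V]|\le C_0|M|\Theta$ for all $M\in\R$, with $C_0$ independent of $\lambda$ and $\varepsilon$. Take $\lambda=C_0+1$.

Let $w$ be a subsolution with $\overline w\le\phi$, and suppose that $M:=\sup(w-V)/\Theta>\varepsilon$. By linear growth and the terminal inequality, the supremum is attained at a point with $t<T$. There $V+M\Theta$ touches $w$ from above, so $0\le\varepsilon-M\Theta<0$. This contradiction shows that $w\le W+2\varepsilon\Theta$. Let $\varepsilon\to0$. For a supersolution, use $V-M\Theta$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniq}]
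Suppose that $\phi_m\to\phi$ almost everywhere, with a common linear growth bound. Apply Theorem~\ref{thm:ac} to $v_s=F(s,X_{s-},u_s)$. Together with Egorov's theorem and tightness, it shows that $(\phi_m-\phi)(X_T^{t,x;u})\to0$ in probability, uniformly in $u$ and locally uniformly in $(t,x)\in[0,T)\times\R$. The fourth moments of $X_T^{t,x;u}-x$ are uniformly bounded, so the convergence also holds in $L^2$. By (F2),
\begin{equation}\label{eq:conv}
W^{\phi_m}\to W^\phi\quad\text{locally uniformly on }[0,T)\times\R .
\end{equation}

Every Borel $\phi$ of linear growth is such a limit of Lipschitz functions. So $W^\phi$ is a continuous solution, by (F1)--(F3). A constant sequence in \eqref{eq:conv} gives invariance under changes on a null set. At a continuity point $x$, compare $\phi$ with the constant $\phi(x)$ in (F2) to identify the terminal value. This proves (i).

For (ii), put $\phi_1=\overline{w_1}$ and $\phi_2=\underline{w_2}$. The function $\phi_1$ is upper semicontinuous with linear growth. It is therefore the decreasing limit of the Lipschitz functions $\sup_y\{\phi_1(y)-m|\cdot-y|\}$. Lemma~\ref{lem:comp} and \eqref{eq:conv} give $w_1\le W^{\phi_1}$. Similarly $w_2\ge W^{\phi_2}$. By (i) and (F2), $W^{\phi_1}=W^{\phi_1\wedge\phi_2}\le W^{\phi_2}$ for $t<T$.
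\end{proof}

On the other side of the threshold, a null set of terminal points can carry a nontrivial solution.

\begin{thm}\label{thm:nonuniq}
Let $L$ satisfy one of the two hypotheses of Theorem~\ref{thm:sing}, and suppose that $L_s$ has a density for every $s>0$. Take $U=\{a,b\}$, $F=u$ and $f=0$.
\begin{itemize}
\item[(i)] There is a Borel null set $E$ such that $W^{-\mathbf 1_E}=-1$ on $[0,T)\times\R$, whereas $W^0=0$.
\item[(ii)] Let $\phi:\R\to[-1,0]$ be Lipschitz with compact support, and let $0<\varepsilon<T$. There is a continuous viscosity solution $w:[0,T)\times\R\to[-1,0]$ whose terminal value is $0$ outside a compact null set, and which satisfies
\[
|w-W^\phi|\le\varepsilon\quad\text{on }[0,T-\varepsilon]\times\R .
\]
\end{itemize}
In particular, \eqref{eq:HJB} has nonzero bounded solutions with terminal value $0$ almost everywhere.
\end{thm}

\begin{proof}
Here $W^\phi(t,x)=\inf_u\E\phi(X_T^{t,x;u})$. For (i), choose $s_n\uparrow T$ and put $E=\bigcup_nE_{s_n}$. From any $(t,x)$, use the control $a$ until some $s_n>t$, and then the rule of Theorem~\ref{thm:sing}.

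For (ii), put $\varepsilon_n=2^{-n}\varepsilon/6$ and $\phi_0=\phi$. Suppose that a Lipschitz function $\phi_n$ with $\phi\le\phi_n\le0$ has been defined. Choose $s_n\in(T-\varepsilon_n,T)$ such that
\[
\operatorname{Lip}(\phi_n)\,\E|X_T-X_{s_n}|\le\varepsilon_n\quad\text{for every control.}
\]
Apply Theorem~\ref{thm:sing} at time $s_n$, with $B=\operatorname{supp}\phi$ and error $\varepsilon_n$. It gives a rule and a compact null set $K$. Choose a Lipschitz function $0\le\beta_n\le1$ that equals $1$ on $K$ and whose support has measure at most $\varepsilon_n$. Set $\phi_{n+1}=\beta_n\phi_n$.

Let $t\le s_n$, and let $X$ be any controlled state started at time $t$. Let $X'$ agree with $X$ up to $s_n$ and follow the rule afterwards. On $\{X_{s_n}\in B\}$ we have $\E[\beta_n(X_T')\mid\mathcal F_{s_n}]\ge1-\varepsilon_n$, and off this event $\phi_n(X_{s_n})=0$. Hence
\[
\E\phi_{n+1}(X'_T)\le\E\big[\beta_n(X'_T)\phi_n(X_{s_n})\big]+\varepsilon_n\le\E\phi_n(X_{s_n})+2\varepsilon_n\le\E\phi_n(X_T)+3\varepsilon_n .
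\]
Since $\phi_{n+1}\ge\phi_n$, we conclude that
\[
0\le W^{\phi_{n+1}}-W^{\phi_n}\le3\varepsilon_n\quad\text{on }[0,T-\varepsilon_n]\times\R .
\]
So $W^{\phi_n}$ increases locally uniformly to a function $w$, which is a solution by (F1) and (F3). The required estimate follows from $\sum_{n\ge0}3\varepsilon_n=\varepsilon$.

The set $S=\bigcap_n\operatorname{supp}\phi_n$ is compact and null. If $x\notin S$, then $\phi_n(x)=0$ for some $n$. Since $W^{\phi_n}\le w\le0$, the terminal value of $w$ at $x$ is $0$. Finally, $w$ is not identically zero if $\phi\not\equiv0$ and $\varepsilon$ is small.
\end{proof}

Theorems~\ref{thm:sing}, \ref{thm:ac}, \ref{thm:uniq} and~\ref{thm:nonuniq} together give the following characterization.

\begin{cor}\label{cor}
Let $L$ be self-decomposable and let $0<a<b$. The following are equivalent.
\begin{itemize}
\item[(i)] Condition {\rm(C)} holds.
\item[(ii)] The integral $\int_0^Tv\,dL$ has a density for every predictable $v$ with values in $[a,b]$.
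\item[(iii)] For every system satisfying Assumption~\ref{ass}, two viscosity solutions of \eqref{eq:HJB} coincide whenever their terminal values exist and agree almost everywhere.
\end{itemize}
\end{cor}

\begin{exa}\label{ex}
For $0<\beta<1$, let $L$ be the sum of its jumps, with L\'evy measure
\[
\nu(d\zeta)=\exp\Big\{\Big(\log^+\frac1{|\zeta|}\Big)^\beta-|\zeta|\Big\}\frac{d\zeta}{|\zeta|}.
\]
These processes are symmetric and self-decomposable, and they all have $C^\infty$ transition densities \cite[Theorem 28.4]{Sato}. With $s=\log(1/r)\to\infty$,
\[
\kappa(r)\sim2e^{s^\beta},\qquad N(r)\sim\frac2\beta s^{1-\beta}e^{s^\beta},\qquad\alpha(r)\sim\beta s^{\beta-1}.
\]
The statements of Corollary~\ref{cor} therefore hold \emph{if and only if $\beta<2/3$}. By \eqref{eq:NPsi} and \eqref{eq:PsiN}, $\log\Psi(\lambda)\sim(\log\lambda)^\beta$. Hence the exponent $2/3$ in \eqref{eq:growth} cannot be lowered.

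For every $\beta$, the path laws of $aL$ and $bL$ on $[0,T]$ are mutually singular. Indeed, their numbers of jumps of modulus greater than $r$ are Poisson variables with standard deviations of order $N(r)^{1/2}$. Their means differ by an amount of order $\kappa(r)$, and $\kappa(r)/N(r)^{1/2}\to\infty$.
\end{exa}

\begin{rmk}
Gamma and driftless variance gamma processes satisfy (C), since $\alpha(r)\sim1/\log(1/r)$. Condition \eqref{eq:growth} holds whenever $L$ has a Gaussian part, a positive Blumenthal--Getoor index, or finite variation with nonzero drift. Thus almost everywhere uniqueness holds when the state is driven by a gamma process, but fails when it is driven by the first Teugels martingale of that process.
\end{rmk}

\section{Conclusion}

For scalar systems with $0<a\le F\le b$ and self-decomposable noise, the uniqueness theory of \cite{LMT} extends to almost everywhere terminal conditions exactly under the cubic test (C). For any L\'evy process with transition densities, such an extension requires $|\psi(\xi)|\le\exp\{o((\log|\xi|)^{2/3})\}$, and the exponent $2/3$ is optimal. We have not obtained an exact criterion outside the self-decomposable class, and we have not treated states of higher dimension.

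\end{document}
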